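# Minimax kernel interpolation of frequency response functions with unknown poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interpolation of a frequency response function whose poles are unknown in number and location. We solve the corresponding optimal recovery problem exactly, for meromorphic functions on a half-plane or a disc with a bound on the Nevanlinna characteristic at the evaluation point. The values compatible with $n$ exact samples form a disc, up to boundary points. Its center does not depend on the bound and is obtained from one positive definite system built from the Szegő kernel, with no pole search. For stable systems with bounded amplitude and a prescribed bound on the potential of their poles, we then find the sharp error exponent over all deterministic adaptive algorithms: each pole costs two samples, weighted by harmonic measure. With suitable nodes the new interpolant attains this exponent, whereas no linear method converges exponentially on the class. We also give an asymptotically reliable error indicator, adaptive rules for the nodes and the domain, and a bound for noisy and multivariate data.

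## 1. Introduction

We are interested in outputs of linear time-invariant systems of the form

$$f(s)=\mathbf j^{\mathrm T}\left(s^2\mathbf M+s\mathbf D+\mathbf K\right)^{-1}\mathbf g, \tag{1.1}$$

where the matrices typically come from a discretized partial differential equation. The function is needed on a compact subset $E$ of the imaginary axis, the frequency band. Every evaluation requires a large linear solve, so $f$ has to be reconstructed from a few samples $y_i=f(s_i)$, $1\le i\le n$.

Rational methods such as vector fitting [15] and AAA [19] estimate the poles of $f$. Kernel methods instead assume that $f$ is holomorphic in a half-plane $\Gamma\supset E$. Bect, Georg, Römer and Schöps [7] observed that interpolation with the Szegő kernel can outperform rational methods when the poles are numerous, but slows down markedly when a few of them are close to $E$. They therefore added a rational mean function, with poles fitted by likelihood maximization and an order chosen by cross-validation; see [16] for a related approach. Their experiments raise two questions. What is the best way to use the samples when the poles are unknown? And how many samples does an unknown pole cost?

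Without poles there is an exact theory. In a reproducing kernel Hilbert space (RKHS), the values compatible with the data and a norm bound fill a disc centered at the kernel interpolant [14]. If $f$ is holomorphic with $|f|\le M$ in $\Gamma$, the smallest worst-case error at $s$ is $M|B_n(s)|$, where $B_n$ is the Blaschke product of the nodes [20].

With unknown poles the admissible functions no longer form a convex set, and the known results are of a different kind. Theorems of de Montessus type are asymptotic and fix the number of poles. Diagonal Padé approximants of meromorphic functions converge in general only in capacity [4], and spurious poles can spoil every subsequence [18]. Further results concern vector-valued data [22], special classes of functions [11], or convergence in terms of Nevanlinna's proximity function [6]. Greedy sampling with an error indicator is discussed in [23]. Indefinite Nevanlinna–Pick theory describes the interpolants with a given boundary bound and a given number of poles [8], but these poles may approach the evaluation point. We are not aware of an exact solution of the recovery problem for a class with unknown poles.

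In this paper we show that the exact theory survives if the norm is replaced by the Nevanlinna characteristic. Computationally, the kernel matrix $(k(s_i,s_j))$ is replaced by $\big((\sigma^2+y_iy_j^*)\,k(s_i,s_j)\big)$, where $\sigma>0$ is an amplitude scale. Theorem 2.4 identifies the disc of admissible values, and its center defines an interpolant $\hat f_n$. If $b$ is the Blaschke product of the poles of $f$ in $\Gamma$ and $|bf|\le\sigma$, then for all distinct nodes that are not poles,

$$|f(s)-\hat f_n(s)|\le \sigma\,\frac{|B_n(s)|}{|b(s)|^2}. \tag{1.2}$$

The method uses no information on $b$. The poles may be multiple or infinite in number, and their residues do not enter. For $b=1$, (1.2) is the optimal bound for holomorphic functions, including the constant. Theorem 2.7 shows that the exponent $2$ is unavoidable for deterministic adaptive algorithms, even for stable systems that are bounded on the band. This answers the second question.

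Several ingredients have precedents. The matrix products in Proposition 2.3 are standard in tangential interpolation [5]. For confluent nodes they are those of the $SU(2)$ nonlinear Fourier transform [26, 1], whose Plancherel identity is a relative of Theorem 3.1(i). Changing the sign of $y_iy_j^*$ gives the Pick matrix and the entropy problem of Arov and Krein [3], where poles are excluded. Quotients of kernel expansions with small RKHS norms were proposed in [17]; see also [9]. Our normalization differs from theirs in being imposed at the evaluation point. The factor of two gained by free poles is a familiar theme in rational approximation [25]. Here it appears as a minimax statement about samples.

Section 2 contains the interpolation theorem, the sample complexity and the link with Gaussian processes. Section 3 treats the adaptive algorithm. Section 4 applies the results to circuits and wave problems. All proofs are in Appendix A.

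## 2. Interpolation with bounded characteristic

We write $z^*$ for the complex conjugate, $^{\mathrm H}$ for the conjugate transpose and $|\cdot|$ for the Euclidean norm. The domain $\Gamma$ is a half-plane $\Gamma_\alpha=\{\Re s>-\alpha\}$ with $\alpha>0$, or a disc $D_R=\{|s|<R\}$. The Szegő kernel, which reproduces the Hardy space $H^2(\Gamma)$, and the Blaschke factors are respectively

$$k(s,z)=\frac{1}{2\pi(2\alpha+s+z^*)},\quad \varphi_z(s)=\frac{s-z}{2\alpha+s+z^*}\qquad\text{on }\Gamma_\alpha,$$

$$k(s,z)=\frac{R}{2\pi(R^2-sz^*)},\quad \varphi_z(s)=\frac{R(s-z)}{R^2-sz^*}\qquad\text{on }D_R.$$

The nodes $s_1,\dots,s_n\in\Gamma$ are distinct, $B_n=\prod_i\varphi_{s_i}$, and $\sigma>0$ is fixed. A meromorphic function on $\Gamma$ is of *bounded type* if it is a quotient of two bounded holomorphic functions.

**Definition 2.1 (Characteristic).** A *representation* of a function $f$ of bounded type is a holomorphic pair $G=(p,q)^{\mathrm T}$ with $|G|\le1$ in $\Gamma$, $q\not\equiv0$ and $f=\sigma p/q$. The *characteristic* of $f$ at $s$ is
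$$T_f(s)=-\log\sup|q(s)|,$$
where the supremum runs over all representations.

The following lemma is classical. It identifies $T_f$ with Nevanlinna's characteristic centered at $s$, with $\log\sqrt{1+x^2}$ in place of $\log^+x$.

**Lemma 2.2.** *A function $f$ of bounded type has a nowhere vanishing representation $F=(P,Q)^{\mathrm T}$ such that every representation is $\psi F$, with $\psi$ holomorphic and $|\psi|\le1$. In particular $T_f=-\log|Q|$. Let $b$ be the Blaschke product of the poles of $f$ in $\Gamma$. If $bf$ is in the Smirnov class, for instance if it is rational or lies in $H^2$ or $H^\infty$, then*
$$T_f(s)=-\log|b(s)|+\frac12\int_{\partial\Gamma}\log\Big(1+\frac{|f|^2}{\sigma^2}\Big)\,d\mathsf P_s, \tag{2.1}$$
*where $\mathsf P_s$ is the Poisson measure of $s$.*

### 2.1. The interpolation theorem

Given $y_1,\dots,y_n\in\mathbb C$, put $Y=\operatorname{diag}(y_i)$, $\mathbf k=(k(s_i,s))_{1\le i\le n}$ and

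$$A_n=\Big((\sigma^2+y_iy_j^*)\,k(s_i,s_j)\Big)_{1\le i,j\le n}.$$

This matrix equals $\sigma^2K_n+YK_nY^{\mathrm H}$, where $K_n$ is the usual kernel matrix. It is therefore positive definite for all data. Define

$$\hat f_n(s)=\frac{\sigma^2\,\mathbf k^{\mathrm H}A_n^{-1}Y\mathbf k}{k(s,s)-\mathbf k^{\mathrm H}Y^{\mathrm H}A_n^{-1}Y\mathbf k},\qquad e^{-2T_n(s)}=1-\frac{\mathbf k^{\mathrm H}Y^{\mathrm H}A_n^{-1}Y\mathbf k}{k(s,s)}. \tag{2.2}$$

These quantities can also be computed recursively. Let $a_j$ be the row vector $(\sigma,-y_j)$, let $\Theta_0$ be the $2\times2$ identity, and set

$$v_j=\frac{\Theta_{j-1}(s_j)^{\mathrm H}a_j^{\mathrm H}}{|\Theta_{j-1}(s_j)^{\mathrm H}a_j^{\mathrm H}|},\qquad \Theta_j=\Theta_{j-1}\big(I+(\varphi_{s_j}-1)v_jv_j^{\mathrm H}\big). \tag{2.3}$$

**Proposition 2.3.** *The function $\Theta_n$ is holomorphic in $\Gamma$, unitary on $\partial\Gamma$, and $\det\Theta_n=B_n$. For $r\in\{2,\infty\}$, the pairs $G$ in $H^r(\Gamma)$ satisfying*
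$$a_jG(s_j)=0,\qquad 1\le j\le n, \tag{2.4}$$
*are exactly the products $\Theta_nW$ with $W$ a pair in $H^r(\Gamma)$. Moreover, with $\Sigma=\Theta_n\Theta_n^{\mathrm H}$,*
$$e^{-2T_n}=\Sigma_{22}\in(0,1],\qquad \hat f_n=\sigma\,\Sigma_{12}/\Sigma_{22},\qquad \hat f_n(s_j)=y_j .$$

The setup thus takes $O(n^2)$ operations and each evaluation takes $O(n)$. The function $\hat f_n$ is not holomorphic in $s$. However, $\omega\mapsto\hat f_n(\mathrm i\omega)$ is rational of degree at most $2n$, and it has no pole with $\omega$ real and $\mathrm i\omega\in\Gamma$.

By an *interpolant* we mean a function of bounded type with $f(s_i)=y_i$ for all $i$.

**Theorem 2.4 (Interpolation).** *Let $s\in\Gamma$ not be a node. Then $T_n(s)$ is the infimum of $T_f(s)$ over all interpolants. For finite $\tau\ge T_n(s)$, the set*
$$\{f(s):\ f\text{ an interpolant},\ T_f(s)\le\tau\}$$
*contains the open disc, and is contained in the closed disc, with center $\hat f_n(s)$ and radius*
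$$\sigma\,|B_n(s)|\,e^{T_n(s)}\sqrt{e^{2\tau}-e^{2T_n(s)}}. \tag{2.5}$$

Consequently $\hat f_n(s)$ minimizes the worst-case error for each data set, and it does so for all $\tau>T_n(s)$ simultaneously. Maximizing over the data gives the following.

**Corollary 2.5 (Minimax error).** *Every interpolant satisfies*
$$|f(s)-\hat f_n(s)|\le\frac\sigma2\,|B_n(s)|\,e^{2T_f(s)},\qquad s\in\Gamma. \tag{2.6}$$
*Suppose that $s$ is not a node and $2\le e^{2\tau}<2|B_n(s)|^{-2}$. Consider the functions that are finite at the nodes and satisfy $T_f(s)\le\tau$. On this class, no function of the samples predicts $f(s)$ with a worst-case error below $\frac\sigma2|B_n(s)|e^{2\tau}$.*

**Corollary 2.6 (Unknown poles).** *Let $f$ be an interpolant and $b$ the Blaschke product of its poles in $\Gamma$. If $|bf|\le M$ in $\Gamma$, then*
$$|f(s)-\hat f_n(s)|\le\frac12\Big(\sigma+\frac{M^2}{\sigma}\Big)\frac{|B_n(s)|}{|b(s)|^2}.$$
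*If $\Gamma=\Gamma_\alpha$ and $bf\in H^2(\Gamma_\alpha)$, the same bound holds on the imaginary axis with $M=\|bf\|_{H^2}/\sqrt{\pi\alpha}$.*

The choice $\sigma=M$ gives (1.2), and any other choice only changes a constant. For $b=1$ and $\sigma=M$, the $H^2$ bound is twice the sharp bound $\|f\|_{H^2}|B_n|/\sqrt{4\pi\alpha}$ of linear Szegő interpolation.

### 2.2. The cost of a pole

Let $\Gamma=\Gamma_\alpha$ and let $E$ be a finite union of nondegenerate compact intervals of the imaginary axis. We need some standard notions of potential theory [24, 2].

The Green function is $g(s,z)=-\log|\varphi_z(s)|$, and $U^\lambda=\int g(\cdot,z)\,d\lambda(z)$ is the potential of a measure $\lambda$. The equilibrium measure $\mu$ is the unique probability measure on $E$ of minimal Green energy, and we denote this energy by $V$. The function $h=U^\mu/V$ is continuous, equals $1$ on $E$, and is the harmonic measure of $E$ in $\Gamma\setminus E$.

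Fix a probability measure $\nu$ with compact support in $\Gamma$ such that $U^\nu$ is finite and continuous on $E$. Its balayage $\hat\nu$ is the measure on $E$ with $U^{\hat\nu}=U^\nu$ on $E$. The mass of $\hat\nu$ is
$$\kappa=\int h\,d\nu\in(0,1].$$

Let $\mathcal F_N$ be the class of meromorphic functions on $\Gamma$ whose poles lie in $\{\Re s<0\}$ and have a Blaschke product $b$ such that

$$|bf|\le\sigma\ \text{ in }\Gamma,\qquad |f|\le\sigma\ \text{ on }E,\qquad -\log|b|\le N\,U^\nu\ \text{ on }E. \tag{2.7}$$

Since $-\log|b|$ is the potential of the poles, the last condition compares them with $N$ poles distributed according to $\nu$.

An *algorithm* evaluates $f$ at $n$ points of $\{\Re s\ge0\}$, each chosen deterministically from the previous values, and returns a function on $E$. Let $\mathcal E(n,N)$ be the infimum over all algorithms of the worst-case uniform error on $E$, for $f\in\mathcal F_N$.

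**Theorem 2.7 (Sample complexity).** *Let $N\to\infty$ and $n/N\to t\in(0,\infty)$.*

*(i) The minimax error satisfies*
$$\frac1N\log\mathcal E(n,N)\longrightarrow-V\max(t-2\kappa,\,0).$$

*(ii) If $t>2\kappa$, this exponent is attained by $\hat f_n$, for any nodes in $E$ such that $\frac1N\sum_i\delta_{s_i}$ converges weakly to $2\hat\nu+(t-2\kappa)\mu$.*

*(iii) For large $N$, every method with fixed nodes whose output depends real-linearly on the samples has worst-case error at least $\sigma/(4n+2)$ on $\mathcal F_N$.*

*If $E$ and $\nu$ are invariant under conjugation, then (i) and (ii) also hold for the subclass of real systems, $f(s^*)=f(s)^*$. In that case one evaluation counts as the two samples at $s$ and $s^*$.*

When $\log(\sigma/\varepsilon)$ is proportional to $N$, the number of samples needed for accuracy $\varepsilon$ is therefore, to first order,

$$n=2\kappa N+\frac1V\log\frac\sigma\varepsilon .$$

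A pole next to the band costs two samples, and a pole at $z$ costs $2h(z)$. Part (iii) applies to every kernel interpolant with fixed nodes and fixed hyper-parameters.

### 2.3. Relation to Gaussian process interpolation

Model the numerator $p$ and the denominator $q$ as independent centered complex Gaussian processes with covariance $k$. Condition on $\sigma p(s_j)=y_jq(s_j)$ for all $j$. These constraints are linear and their covariance matrix is $A_n$. By (A.1) below, the posterior covariance of $(p(s),q(s))$ is $k(s,s)\Sigma(s)$. Hence $\hat f_n(s)$ is the posterior regression coefficient of $\sigma p(s)$ on $q(s)$.

**Remark 2.8.** For a real system one appends the data $(s_i^*,y_i^*)$, and then $\hat f_n(s^*)=\hat f_n(s)^*$. This amounts to giving $p$ and $q$ the pseudo-kernel $c(s,z)=k(s,z^*)$ of [7]. All upper bounds apply to the enlarged data. The lower bounds in Theorem 2.4 and Corollary 2.5 refer to complex interpolants. For real systems, we claim optimality only in the sense of Theorem 2.7.

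The Gaussian formulation makes sense for any kernel and allows for noise. Exactness is then lost, but the error is still controlled by that of a linear problem. We take $\sigma=1$.

**Theorem 2.9 (Noisy and multivariate data).** *Let $k$ be a positive definite kernel on a set $\mathbb S$, with $k(s,s)\le1$ and RKHS $H$. Let $f=P/Q$ with $\|P\|_H^2+\|Q\|_H^2\le1$. Assume that, for some $\delta>0$,*
$$|P(s_i)-y_iQ(s_i)|\le\delta\sqrt{1+|y_i|^2},\qquad 1\le i\le n.$$
*Define $\hat f_n$ by (2.2) with $A_n+n\delta^2(I+YY^{\mathrm H})$ in place of $A_n$. Then, wherever $Q(s)\ne0$,*
$$|f(s)-\hat f_n(s)|\le\sqrt6\,\frac{\Pi_n(s)}{|Q(s)|^2}.$$
*Here $\Pi_n^2$ is the posterior variance of ordinary Gaussian process regression at the same nodes, with kernel $k^2$ and noise variance $n\delta^2$.*

The assumption on the data holds if each sample has absolute or relative error at most $\delta$. The set $\mathbb S$ may include design parameters, so the poles are allowed to move with them.

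## 3. Adaptive algorithm

### 3.1. Error indicator and rational model

Formula (2.5) suggests the computable indicator
$$\eta_n=\sigma|B_n|e^{2T_n}.$$
A meromorphic model is obtained by freezing the point of normalization. With $e_2=(0,1)^{\mathrm T}$, put
$$G_{n,z}=(p_{n,z},q_{n,z})^{\mathrm T}=e^{T_n(z)}\,\Theta_n(\cdot)\,\Theta_n(z)^{\mathrm H}e_2. \tag{3.1}$$
For a fixed $s_0$, the function $r_n=\sigma p_{n,s_0}/q_{n,s_0}$ is rational of degree at most $n$.

**Theorem 3.1.** *Let $f$ be of bounded type in $\Gamma$ and let $E\subset\Gamma$ be a compact set containing no pole of $f$. For each $n$, take any $n$ distinct nodes in $E$ and exact data.*

*(i) $T_n\to T_f$ uniformly on $E$. Consequently $|f-\hat f_n|\le\epsilon_n\eta_n$ on $E$, with $\epsilon_n\to0$.*

*(ii) For $s_0\in E$, the function $r_n$ interpolates the data for large $n$, and $r_n\to f$ locally uniformly in $\Gamma$ in the spherical metric. A pole of multiplicity $m$ attracts exactly $m$ poles of $r_n$, and the other poles leave every compact subset of $\Gamma$. On compact sets without poles of $f$,*
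$$|f-r_n|\le(1+o(1))\,\sigma|B_n|e^{2T_f}.$$

Thus $\eta_n$ bounds the error from some index on. This index depends on $f$. A bound valid for every $n$ requires a prior bound on $T_f$, to be used in (2.5).

### 3.2. Selection of the nodes and of the domain

**Theorem 3.2 (Greedy sampling).** *Let $\Gamma$ and $E$ be as in Section 2.2, and let $f$ be of bounded type with no pole on $E$. Choose $s_1\in E$, and let $s_{n+1}$ maximize $\eta_n$ over $E$. Then*
$$\limsup_{n\to\infty}\frac1n\log\max_E|f-\hat f_n|\le\limsup_{n\to\infty}\frac1n\log\max_E\eta_n\le-V .$$

The rate $e^{-nV}$ is the minimax rate for the unit ball of $H^\infty(\Gamma)$.

It remains to choose $\Gamma$. Let $\Gamma^{(1)}\subset\dots\subset\Gamma^{(J)}$ be half-planes or discs containing a compact set $E$, which contains the nodes. Superscripts indicate the domain. Given a budget $\tau$, select the largest index $\hat\jmath$ with $\max_ET_n^{(\hat\jmath)}\le\tau$, or $\hat\jmath=1$ if there is none.

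**Theorem 3.3 (Domain selection).** *For every $j$ such that $f$ is of bounded type in $\Gamma^{(j)}$ and $\max_ET_f^{(j)}\le\tau$,*
$$|f-\hat f_n^{(\hat\jmath)}|\le\sigma e^{2\tau}|B_n^{(j)}|\quad\text{on }E.$$

For example, let $E$ lie on the imaginary axis, and take $\tau=\sqrt n$ and the half-planes with $\alpha\in\{1/n,2/n,\dots,n\}$. Suppose that $f$ is of bounded type in some $\Gamma_\alpha$ and has no pole on $E$. The characteristic decreases when the domain shrinks. Rounding $\alpha$ down to the grid changes $|B_n|$ on $E$ by a bounded factor. The error is therefore $O(e^{2\sqrt n}|B_n|)$, with the Blaschke product of $\Gamma_\alpha$, although $\alpha$ is not known.

## 4. Examples

### 4.1. Electric circuit

The admittance of a parallel connection of underdamped RLC circuits has the form $f(s)=\sum_{j=1}^mc_j/(s-z_j)$ with $\Re z_j<0$. The next bound allows the boundary of $\Gamma_\alpha$ to cut through the cloud of poles.

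**Proposition 4.1.** *Let $\alpha>0$ and $\sigma\ge\frac{2m}{\alpha}\sum_j|c_j|$. For any distinct nodes on the imaginary axis and all real $\omega$,*
$$|f(\mathrm i\omega)-\hat f_n(\mathrm i\omega)|\le8\sigma\,|B_n(\mathrm i\omega)|\prod_{\Re z_j>-\alpha}|\varphi_{z_j}(\mathrm i\omega)|^{-2}.$$

The first circuit in [7, Section 4.1] has 2000 poles with real parts in $[-600,-400]$. The second has four more, with real part $-50$, and these slow down linear Szegő interpolation considerably. With $\alpha=400$ they contribute four factors to the product above, independently of $n$. The bound then has the same exponential rate for both circuits.

### 4.2. PDE-based examples

Using the stiffness form as inner product, (1.1) becomes
$$f(s)=\big\langle(I+s\mathsf D+s^2\mathsf M)^{-1}\mathbf g,\ \mathbf j\big\rangle$$
on a Hilbert space, with $\mathsf M\ge0$. We write $\|\cdot\|_\rho$ for the Schatten norm.

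**Proposition 4.2.** *Assume that $\|\mathsf D\|_\rho+\|\mathsf M^{1/2}\|_\rho\le L$ for some $\rho\ge1$, and that $\|\mathbf g\|\,\|\mathbf j\|\le\sigma$. Let $E\subset\overline{D_{R_0}}$ be compact, and assume that $I+s\mathsf D+s^2\mathsf M$ is invertible within distance $\delta>0$ of $E$. Apply the selection rule of Section 3.2 to the discs of radii $2^jR_0$, $1\le j\le n$, with $\tau=n$. Then, for any $n\ge n_0$ distinct nodes in $E$,*
$$\max_E|f-\hat f_n^{(\hat\jmath)}|\le\sigma\,C^n\,n^{-n/\rho},$$
*where $C$ and $n_0$ depend only on $\rho$, $L$, $R_0$ and $\delta$.*

Consider the wave equation on a bounded domain of $\mathbb R^d$, with Dirichlet conditions and bounded viscous damping. The singular values of $\mathsf M$ and $\mathsf D$ are $O(j^{-2/d})$, so any $\rho>d$ is admissible. Conforming finite elements do not increase these singular values. The bound is therefore uniform in the mesh, as long as the discrete eigenfrequencies stay at distance $\delta$ from the band.

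## 5. Conclusion

Replacing the Hardy norm by the Nevanlinna characteristic extends minimum norm interpolation to functions with unknown poles. The resulting formula is explicit and is optimal for each data set. On the classes of Section 2.2, it attains the smallest possible cost of two weighted samples per pole.

The statements are in exact arithmetic, apart from the data errors in Theorem 2.9, and we report no numerical experiments. The rational model is free of spurious poles on compact subsets of $\Gamma$, but it is not guaranteed to be stable near infinity. A rounding error analysis of (2.3), and an exact counterpart of Theorem 2.4 for noisy data, remain open.

## Appendix A. Proofs

Dividing $f$ and the data by $\sigma$, we assume $\sigma=1$ throughout.

### A.1. Proof of Lemma 2.2

We use inner–outer factorization and Smirnov's theorem: a function of the Smirnov class whose boundary values are bounded by $1$ is bounded by $1$ [13, Chapter II].

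Start from any representation $G$. Divide it by the greatest common inner divisor of its components, and by the outer function with boundary modulus $|G|$. The result is a representation $F=(P,Q)^{\mathrm T}$ with coprime inner factors and $|F|=1$ almost everywhere on $\partial\Gamma$. Coprimality implies that $F$ has no zero.

Let $(p,q)^{\mathrm T}$ be another representation. Then $pQ=qP$, so the inner factor of $Q$ divides that of $q$. Hence $\psi=q/Q$ is in the Smirnov class and $(p,q)^{\mathrm T}=\psi F$. On the boundary $|\psi|\le1$, so $|\psi|\le1$ in $\Gamma$.

Now let $bf$ be in the Smirnov class, and let $O$ be the outer function with boundary modulus $(1+|f|^2)^{-1/2}$. The pair $(bfO,bO)^{\mathrm T}$ has modulus $1$ on the boundary. It is coprime, because $bf$ does not vanish at the zeros of $b$. The preceding argument applies to it, so $|Q|=|bO|$. This is (2.1). ∎

### A.2. Proof of Proposition 2.3

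We argue by induction on $j$. Since $\det\Theta_{j-1}(s_j)=B_{j-1}(s_j)\ne0$, the vector $v_j$ is well defined. The new factor in (2.3) is unitary on the boundary and has determinant $\varphi_{s_j}$. For $G=\Theta_{j-1}W$, the condition $a_jG(s_j)=0$ means $v_j^{\mathrm H}W(s_j)=0$. This says that $v_j^{\mathrm H}W$ is divisible by $\varphi_{s_j}$, or equivalently that $W$ is divisible by the new factor. This proves the description of (2.4).

Multiplication by $\Theta_n$ is an isometry of $H^2\oplus H^2$. The subspace defined by (2.4) therefore has the reproducing kernel $k(s,z)\Theta_n(s)\Theta_n(z)^{\mathrm H}$. It is also the orthogonal complement of the functions $k(\cdot,s_j)a_j^{\mathrm H}$, whose Gram matrix is $A_n$. Hence

$$k(s,s)\Sigma(s)=k(s,s)I-\sum_{i,j}k(s,s_i)\,a_i^{\mathrm H}(A_n^{-1})_{ij}\,a_j\,k(s_j,s). \tag{A.1}$$

The entries $(1,2)$ and $(2,2)$ give (2.2), and $\Sigma\le I$.

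Away from the nodes $\Theta_n$ is invertible, so $\Sigma_{22}>0$. At $s_j$ the determinant has a simple zero and $a_j\Theta_n(s_j)=0$. Thus $\Theta_n(s_j)$ has rank one, with range spanned by $(y_j,1)^{\mathrm T}$. It follows that $\Sigma_{22}(s_j)>0$ and $\hat f_n(s_j)=y_j$. ∎

### A.3. Proof of Theorem 2.4

Since $\det\Sigma=|B_n|^2$, completing the square gives, for $w\in\mathbb C$,

$$\left|\Theta_n(s)^{-1}\binom w1\right|^2=e^{2T_n(s)}+\frac{|w-\hat f_n(s)|^2}{e^{2T_n(s)}|B_n(s)|^2}. \tag{A.2}$$

Let $f$ be an interpolant and let $F$ be given by Lemma 2.2. Then $F$ satisfies (2.4), so $F=\Theta_nW$ with $W$ bounded. As $\Theta_n$ is unitary on the boundary, $|W|\le1$ in $\Gamma$. In particular $|Q|^2\le\Sigma_{22}$, that is, $T_f\ge T_n$ in $\Gamma$.

If $T_f(s)\le\tau$, then $F(s)=Q(s)(f(s),1)^{\mathrm T}$ with $|Q(s)|\ge e^{-\tau}$. For $w=f(s)$, the left side of (A.2) equals $|W(s)|^2/|Q(s)|^2$, which is at most $e^{2\tau}$. So $f(s)$ lies in the closed disc.

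Conversely, let $w$ lie in the open disc. By (A.2), the vector $u=e^{-\tau}\Theta_n(s)^{-1}(w,1)^{\mathrm T}$ has $|u|<1$. Choose $v\in\mathbb C^2$ with $|v|<1-|u|$ and
$$\Theta_n(s_j)\big(u+\varphi_s(s_j)v\big)\ne0\qquad\text{for all }j.$$
This is possible because each condition excludes only one affine complex line.

The pair $(p,q)^{\mathrm T}=\Theta_n(u+\varphi_sv)$ is bounded by $1$. At $s_j$ it is a nonzero multiple of $(y_j,1)^{\mathrm T}$, and at $s$ it equals $e^{-\tau}(w,1)^{\mathrm T}$. Hence $f=p/q$ is an interpolant with $f(s)=w$ and $T_f(s)\le\tau$.

The open disc is nonempty for every $\tau>T_n(s)$, which proves the claim about the infimum. ∎

### A.4. Proofs of Corollaries 2.5 and 2.6

Apply (2.5) with $\tau=T_f(s)$. The inequality $\sqrt{x(C-x)}\le C/2$, with $x=e^{2T_n(s)}$ and $C=e^{2\tau}$, gives (2.6). It is an equality when $x=C/2$.

For constant data $y_j=y$, all the $v_j$ are parallel to $(1,-y^*)^{\mathrm T}$, and
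$$e^{2T_n(s)}=\frac{1+|y|^2}{1+|y|^2|B_n(s)|^2}.$$
This takes every value in $[1,|B_n(s)|^{-2})$. Under the stated condition on $\tau$ we can therefore choose $y$ with $x=C/2$. For these data the admissible values contain an open disc of radius $\frac12|B_n(s)|e^{2\tau}$, which proves the lower bound.

For Corollary 2.6, (2.1) and Jensen's inequality give
$$e^{2T_f(s)}\le|b(s)|^{-2}\Big(1+\int|f|^2d\mathsf P_s\Big).$$
The integral is at most $M^2$ in both cases. In the second case we use that the density of $\mathsf P_{\mathrm i\omega}$ is at most $1/(\pi\alpha)$. Now apply (2.6). ∎

### A.5. Proof of Theorem 2.7

Put $U=U^{\hat\nu}$. This function is positive, harmonic off $E$, and continuous in $\Gamma$ by the continuity principle. It equals $U^\nu$ on $E$.

We use two standard facts. Suppose that the zeros of finite Blaschke products $\beta_N$ lie in a compact set $E'\subset\Gamma$, and that their counting measures, divided by $N$, converge weakly to $\lambda$. Then $\frac1N\log|\beta_N|\to-U^\lambda$ locally uniformly in $\Gamma\setminus E'$. Moreover, by the principle of descent,

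$$\limsup_{N\to\infty}\tfrac1N\log|\beta_N(z_N)|\le-U^\lambda(z)\qquad\text{whenever }z_N\to z\in\Gamma. \tag{A.3}$$

*Upper bound.* Let $t>2\kappa$ and take nodes as in (ii). By (1.2), the error on $E$ is at most $|B_n|e^{2NU}$. The limiting node measure has potential $2U+(t-2\kappa)V$ on $E$. By (A.3) and the continuity of $U$,
$$\limsup\frac1N\log\max_E|B_n|e^{2NU}\le-(t-2\kappa)V.$$
If $t\le2\kappa$, the zero function has error at most $1$.

*Lower bound.* We construct two functions in $\mathcal F_N$ that a given algorithm cannot distinguish.

**Step 1: the first function.** Fix $\theta\in(0,1)$ and $0<\eta<(1-\theta)\min_EU$. Choose distinct points $x_j\in E$ whose counting measures, divided by $N$, converge weakly to $\theta\hat\nu$. For small $\epsilon>0$, put
$$a=\prod_j\varphi_{x_j},\qquad b=\prod_j\varphi_{x_j-\epsilon}.$$
Let $\gamma$ be the boundary of the $\epsilon/2$-neighborhood of $E-\epsilon$.

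The potential of $\hat\nu$ shifted by $-\epsilon$ equals $U(\cdot+\epsilon)+O(\epsilon)$ near $E$. We can therefore fix $\epsilon<\alpha/2$ so small that, for all large $N$,

$$\begin{aligned}&\big|\tfrac1N\log|b|+\theta U\big|\le\eta\ \text{ on }E\cup\gamma, && h\ge1-\eta\ \text{ on }\gamma,\\ &\tfrac1N\log|a|+\theta U\le\eta\ \text{ on }E, && \tfrac1N\log|a|+\theta U\ge-\eta\ \text{ on }\gamma.\end{aligned} \tag{A.4}$$

Set $\delta=\frac14e^{-2\eta N}$ and $f_0=\delta a/b$. Then $|f_0|\le\frac14$ on $E\cup\partial\Gamma$. By the choice of $\eta$, we also have $|b|\ge3e^{-NU}$ on $E$ for large $N$. Hence $f_0\in\mathcal F_N$.

**Step 2: the nodes.** Run the algorithm on $f_0$, and let $B$ be the Blaschke product of the $n$ nodes it selects. Put
$$\phi=\tfrac1N\log|B|+2\theta U,\qquad m=\max_E\phi.$$
Integrate $\phi$ against $\mu$, using $U^\mu\le V$ and $\int U\,d\mu=\kappa V$. This gives

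$$m\ge-V\big(n/N-2\theta\kappa\big). \tag{A.5}$$

The function $\phi$ is subharmonic in $\Gamma\setminus E$ and tends to $0$ at $\partial\Gamma\cup\{\infty\}$. The maximum principle gives $\phi\le mh$. Since $m\ge-Vn/N$, it follows that $\phi\le m+\eta V(t+1)$ on $\gamma$ for large $N$.

Let $\Psi=B/(\delta ab)$ and $c=5+V(t+1)$. By (A.4),
$$\max_\gamma|\Psi|\le4e^{Nm+(c-1)\eta N}.$$
Let $S$ be the sum of the principal parts of $\Psi$ at the zeros of $b$. Outside $\gamma$, it is given by the Cauchy integral of $\Psi$ over $\gamma$. Hence $|S|\le C_\epsilon\max_\gamma|\Psi|$ on $\{\Re s\ge0\}\cup\partial\Gamma$. With
$$\lambda=e^{-N\max(m,0)-c\eta N},$$
we get $\lambda\le\frac14$ and $|\lambda S|\le\frac12$ on this set. The threshold on $N$ does not depend on the algorithm.

**Step 3: the second function.** Define

$$f_1=f_0+\frac{\lambda B}{b^2(1-\lambda S)}=\frac{\delta a\,\big(1+\lambda(\Psi-S)\big)}{b\,(1-\lambda S)}. \tag{A.6}$$

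The first expression shows that $f_1=f_0$ at the nodes, that $f_1$ has no pole in $\{\Re s\ge0\}$, and that $|f_1|\le1$ on $\partial\Gamma$. On $E$,
$$|f_1-f_0|\le2\lambda e^{N(m+2\eta)}\le2e^{-3\eta N},$$
so $|f_1|\le1$ there for large $N$.

In the second expression, the numerator and the denominator $d=b(1-\lambda S)$ are rational and holomorphic in $\Gamma$. On $\partial\Gamma$ we have $\frac12\le|d|\le\frac32$. Let $b_1$ be the Blaschke product of the zeros of $d$ in $\Gamma$. Then $|d/b_1|\le\frac32$ in $\Gamma$, so that on $E$
$$|b_1|\ge\tfrac23|d|\ge\tfrac13|b|\ge e^{-NU}.$$
The Blaschke product of the poles of $f_1$ divides $b_1$. Together with the maximum principle, this shows that $f_1\in\mathcal F_N$.

**Step 4: conclusion.** The algorithm returns the same output for $f_0$ and $f_1$. At a point of $E$ where $\phi=m$,
$$|f_1-f_0|\ge\tfrac23\lambda e^{N(m-2\eta)}=\tfrac23\,e^{N\min(m,0)-(c+2)\eta N}.$$
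One of the two errors is at least half of this. By (A.5),
$$\liminf\tfrac1N\log\mathcal E(n,N)\ge-V\max(t-2\theta\kappa,0)-(c+2)\eta.$$
Let $\eta\to0$ and then $\theta\to1$. This proves (i) and (ii).

For real systems, choose the points $x_j$ invariant under conjugation and include the conjugate nodes in $B$. Then $a$, $b$, $B$ and $S$ are real rational functions, and so are $f_0$ and $f_1$. The upper bound holds for symmetric nodes without change.

*Linear methods.* Take $\ell=2n+1$ points $x_j\in E$ with mutual distances at least $c_0/n$, where $c_0>0$ depends only on $E$. Put $\epsilon=n^{-3}$ and $f_j(s)=\epsilon/(s-x_j+\epsilon)$. The potential of the pole of $f_j$ is $O(\log n)$ on $E$, so $f_j\in\mathcal F_N$ for large $N$. We have $f_j(x_j)=1$ and $f_j(x_i)=O(n^{-2})$ for $i\ne j$.

Form the $\ell\times\ell$ matrix whose entry $(i,j)$ is the real part of the output for $f_j$ at $x_i$. By real linearity its rank is at most $2n$. If all errors were below $1/(2\ell)$, it would be strictly diagonally dominant for large $n$, hence invertible. This proves (iii). ∎

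### A.6. Proof of Theorem 2.9

Let $\tilde a_i=a_i/|a_i|$. On $H\oplus H$ consider
$$J(G)=\|G\|^2+\frac1{n\delta^2}\sum_i|\tilde a_iG(s_i)|^2.$$
This is the squared norm of an RKHS whose kernel on the diagonal is the right side of (A.1), with the regularized matrix in place of $A_n$. Hence the minimizer $G=(p,q)^{\mathrm T}$ of $J$ subject to $q(s)=1$ has $p(s)=\hat f_n(s)$. Comparing it with $F/Q(s)$, where $F=(P,Q)^{\mathrm T}$, gives $J(G)\le2/|Q(s)|^2$.

Put $\Delta=pQ-qP=\det(G,F)$. Products of two functions of $H$ lie in the RKHS of $k^2$, with norm at most the product of the norms [21]. So $\|\Delta\|_{k^2}\le\|G\|$.

Complete the row $\tilde a_i$ to a unitary matrix and expand the determinant in these coordinates. Since $|F(s_i)|\le1$, $|G(s_i)|\le\|G\|$ and $|\tilde a_iF(s_i)|\le\delta$, we get
$$|\Delta(s_i)|\le|\tilde a_iG(s_i)|+\delta\|G\|.$$
Therefore
$$\|\Delta\|_{k^2}^2+\frac1{n\delta^2}\sum_i|\Delta(s_i)|^2\le3J(G)\le\frac6{|Q(s)|^2}.$$
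The left side is the squared norm of $\Delta$ in the RKHS of the posterior covariance for $k^2$. Thus $|\Delta(s)|\le\sqrt6\,\Pi_n(s)/|Q(s)|$. Finally, $\Delta(s)=Q(s)(\hat f_n(s)-f(s))$. ∎

### A.7. Proof of Theorem 3.1

The pair $G_{n,z}$ in (3.1) is $\Theta_n$ times a constant unit vector. It is therefore bounded by $1$ and satisfies (2.4). Moreover,
$$q_{n,z}(z)=e^{-T_n(z)},\qquad p_{n,z}(z)/q_{n,z}(z)=\hat f_n(z).$$
Let $F$ be given by Lemma 2.2. The function $\det(G_{n,z},F)$ is bounded by $1$ and vanishes at the nodes. By the Schwarz lemma,

$$|p_{n,z}Q-q_{n,z}P|\le|B_n|. \tag{A.7}$$

Since the nodes lie in a compact set, $B_n\to0$ locally uniformly.

Let $z_n\to z$ in $E$ along a subsequence. By Montel's theorem, a further subsequence of $G_{n,z_n}$ converges locally uniformly to a pair $G=(p,q)^{\mathrm T}$. Because $T_n\le T_f$, we have $q(z)\ge|Q(z)|>0$. By (A.7), $G$ is a representation of $f$, so $G=\psi F$ with $|\psi|\le1$. Hence $|\psi(z)|=1$, and $\psi$ is a unimodular constant.

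In particular $e^{-T_n(z_n)}\to|Q(z)|$, which proves that $T_n\to T_f$ uniformly on $E$. By (2.5), claim (i) holds with
$$\epsilon_n=\max_E\big(e^{2(T_f-T_n)}-1\big)^{1/2}.$$

For (ii), take $z_n=s_0$ and normalize $Q(s_0)>0$. Then $\psi=1$ for every limit, so $G_{n,s_0}\to F$ locally uniformly. As $F$ has no zero, this gives convergence in the spherical metric. It also gives $q_{n,s_0}\ne0$ on $E$ for large $n$, so $r_n$ interpolates. Hurwitz's theorem gives the statement on the poles, and (A.7) gives the error bound. ∎

### A.8. Proofs of Theorems 3.2 and 3.3

For Theorem 3.2, let $\tau=\max_ET_f<\infty$, so that $0\le T_n\le\tau$ on $E$. The rest is the classical argument for Leja points [24].

Integration against $\mu$ gives $\max_E|B_j|\ge e^{-jV}$. The greedy choice therefore satisfies $|B_j(s_{j+1})|\ge e^{-2\tau-jV}$. Summing the logarithms,
$$\frac1{n^2}\sum_{i\ne j}g(s_i,s_j)\le V+\frac{4\tau}n .$$
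Truncating $g$ at a finite level and passing to the limit, we see that every weak limit of $\frac1n\sum_i\delta_{s_i}$ has energy at most $V$. Each such limit is therefore $\mu$. By (A.3), $\limsup\frac1n\log\max_E|B_n|\le-V$. Since $\eta_n\le e^{2\tau}|B_n|$, the claim follows from Theorem 3.1(i).

For Theorem 3.3, we have $T_n^{(j)}\le T_f^{(j)}\le\tau$ on $E$. So $\hat\jmath\ge j$ and $T_n^{(\hat\jmath)}\le\tau$ on $E$. Fix $z\in E$. Take $G_{n,z}$ for the domain $\Gamma^{(\hat\jmath)}$ and $F$ for the domain $\Gamma^{(j)}$. Both are bounded by $1$ in $\Gamma^{(j)}$, so (A.7) holds with $B_n^{(j)}$. Evaluate it at $z$ and divide by $|q_{n,z}(z)Q(z)|\ge e^{-2\tau}$. ∎

### A.9. Proof of Proposition 4.1

On the boundary line,
$$|f(-\alpha+\mathrm it)|^{1/2}\le\sum_j|c_j|^{1/2}\,|t-\Im z_j|^{-1/2}.$$
The integral of $|t-t_0|^{-1/2}$ against $\mathsf P_{\mathrm i\omega}$ is largest for $t_0=\omega$, where it equals $\sqrt{2/\alpha}$. By the Cauchy–Schwarz inequality,
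$$\int|f|^{1/2}d\mathsf P_{\mathrm i\omega}\le\Big(\frac{2m}\alpha\sum_j|c_j|\Big)^{1/2}\le1.$$
Since $1+x^2\le(1+\sqrt x)^4$, formula (2.1) and Jensen's inequality give $e^{2T_f}\le16/|b|^2$ on the imaginary axis. Now apply (2.6). ∎

### A.10. Proof of Proposition 4.2

Consider the operator
$$\mathcal L=\begin{pmatrix}\mathsf D&\mathsf M^{1/2}\\-\mathsf M^{1/2}&0\end{pmatrix},\qquad\|\mathcal L\|_\rho\le2L.$$
The pencil $I+s\mathsf D+s^2\mathsf M$ is a Schur complement of $I+s\mathcal L$. So the two are invertible at the same points, and $f(s)$ is a matrix element of $(I+s\mathcal L)^{-1}$.

Let $m=\lceil\rho\rceil$ and let $q(s)=\det_m(I+s\mathcal L)$ be the regularized determinant. We use the following Carleman estimates [12, Section XI.9]: the functions $q(s)$ and $q(s)(I+s\mathcal L)^{-1}$ are entire, and both are bounded in norm by $\exp\big(C_\rho(1+\|s\mathcal L\|_\rho^\rho)\big)$. The same bound then holds for $p=qf$.

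For a lower bound on $E$, write $q$ as a product over the eigenvalues $\lambda$ of $\mathcal L$:
$$q(s)=\prod_\lambda(1+s\lambda)\exp\sum_{l=1}^{m-1}\frac{(-s\lambda)^l}{l}.$$
If $|s\lambda|\le\frac12$, the logarithm of the modulus of the factor is at least $-2|s\lambda|^\rho$. Otherwise $|1+s\lambda|\ge\delta|\lambda|\ge\delta/(2R_0)$, and this logarithm is at least $-C|s\lambda|^\rho$. Weyl's inequality $\sum|\lambda|^\rho\le\|\mathcal L\|_\rho^\rho$ then gives $|q|\ge c>0$ on $E$.

Dividing $(p,q)$ by its supremum on $D_R$ yields a representation of $f$. Hence, for the disc $D_R$ with $R\ge2R_0$,
$$\max_ET_f\le C_1(1+R^\rho).$$
For large $n$, one of the radii $R=2^jR_0$ satisfies both $C_1(1+R^\rho)\le n$ and $R\ge c_1n^{1/\rho}$. For this disc, $|B_n|\le(3R_0/R)^n$ on $E$. Theorem 3.3 with $\tau=n$ completes the proof. All constants depend only on $\rho$, $L$, $R_0$ and $\delta$. ∎
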